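\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Pc}{\mathcal P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Bin}{\mathrm{Bi}}

\begin{document}

\title{De-anonymizing scale-free networks under randomized response: percolation from the seeds and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the de-anonymization of a sparse social network that is published after randomized response with a constant privacy parameter. The attacker holds a sample of the true edges and a set of seeds. We show that bootstrap percolation, so far a tool for analyzing particular attacks, can also bound all efficient attacks. Take any graph with maximum degree at most $n^{1/2-\delta}$ and bounded $(1+\delta)$-th degree moment. Suppose that percolation from the seeds with threshold $c\log n$ stops at a set with at most $n/2$ vertices and $n^{1-\delta}$ outgoing edges. Assuming the partite planted clique conjecture at all constant densities, no polynomial-size circuit identifies a prescribed user outside this set with non-vanishing probability. Conversely, if common neighborhoods have size $O(\log n)$, percolation graph matching identifies everyone reached with threshold $C\log n$.

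For Chung--Lu graphs with exponent $2<\beta<3$ and maximum weight $n^\gamma$, $\gamma<1/2$, the same conjecture yields the required number of seeds up to constants: $\Theta(n^{1-\gamma}\log n)$ uniform seeds, or $\Theta(n^{1-2\gamma}\log n)$ seeds of largest weight. With that many seeds, or with none when the weights are not capped, a cascade that knows the weights identifies the users above an explicit weight of order $(\log n)^{1/(3-\beta)}$. Unconditionally, no estimator whose seeds have total weight at most $n^{1-\delta}$ improves its leading constant.
\end{abstract}

\section{Introduction}

Removing the names from a social graph does little to protect the people in it. An attacker who knows part of the same network from another source can align the two graphs and read the names off the alignment \cite{NS,PG}. The attack usually starts from a few users whose identity is already known, called seeds. A publisher would therefore like to know how many identities may leak, and which ones, before the other users are at risk.

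The theory has approached this question from the attacker's side. Yartseva and Grossglauser \cite{YG} introduced percolation graph matching (PGM), in which a pair of vertices is matched once it has enough matched neighbors. They located its phase transition on Erd\H{o}s--R\'enyi graphs. Korula and Lattanzi \cite{KL} analyzed a related attack on preferential attachment graphs. Chiasserini, Garetto and Leonardi \cite{CGL} treated scale-free Chung--Lu graphs by slicing the vertices according to degree. They found that $n^\epsilon$ well-chosen seeds or $n^{1/2+\epsilon}$ uniform seeds suffice (see also \cite{BFK}), and they singled out the edge boundary of the seed set as the parameter that matters.

All of these are sufficient conditions, and they need not be close to necessary. Attacks that look several hops away do much better than percolation \cite{MX}. In the model of \cite{CGL}, Yu, Xu and Lin \cite{YXL} need only $O((\log n)^{4-\beta})$ uniform seeds. Thus the failure of percolation gives the publisher no guarantee in that model.

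Evidence on the limits of efficient attacks comes mostly from lower bounds against low-degree polynomials. Such bounds are known for correlated Erd\H{o}s--R\'enyi graphs \cite{DDL}, and for an arbitrary graph planted in dense noise without seeds \cite{YZZ,EH}; recovery in the latter model is studied in \cite{Hul}. The closest work with revealed vertices is cryptographic. Abram et al.\ \cite{ABI} conjectured that a planted random subgraph remains hidden when a few of its vertices leak, and Bogdanov et al.\ \cite{BJRZ} gave low-degree evidence for up to logarithmically many leaked vertices. These results do not cover polynomially many seeds, and they do not say how the position of the seeds in the graph affects the outcome.

{\bf Contribution.} We make one change to the model of \cite{CGL}: the published graph also contains spurious edges, each present with a constant probability. This includes randomized response \cite{Warner}, the basic mechanism for edge differential privacy \cite{KKS}. We show that percolation then gives a guarantee to the publisher as well as to the attacker.

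Our main result, Theorem~\ref{th:hard}, concerns an arbitrary graph with maximum degree at most $n^{1/2-\delta}$ and bounded $(1+\delta)$-th degree moment. The graph may have any amount of clustering or community structure. Run bootstrap percolation from the seeds with threshold $c\log n$, and suppose that it stops at a set covering at most half of the users, with at most $n^{1-\delta}$ outgoing edges. Under the partite planted clique conjecture, \emph{no efficient attack} identifies a prescribed user outside that set. When common neighborhoods have size $O(\log n)$, PGM identifies everyone reached with threshold $C\log n$. The two bounds differ only in the constant in the threshold.

We then consider Chung--Lu graphs with exponent $2<\beta<3$ and maximum weight $n^\gamma$, $\gamma<1/2$, with seeds chosen independently of the edges. Under the same conjecture, an efficient attack exists if and only if the total weight of the seeds, which is essentially their edge boundary, is at least of order $n^{1-\gamma}\log n$. The exponent $1-\gamma$ is the limit of the sufficient exponent in \cite{CGL} as their mark threshold grows. In particular, more than $\sqrt n$ uniform seeds are needed, in contrast with \cite{YXL}. The obstacle is computational, since exhaustive search needs no seeds. It also depends on the cap: with uncapped weights, an efficient attack needs no seeds either.

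Finally, we determine who is exposed once the attack starts. A degree-driven cascade that knows the weights identifies the users who expect more than $(1+o(1))\log n/I$ known friends of larger weight, where $I$ is the information carried by one noisy edge. With seeds of total weight at most $n^{1-\delta}$, no estimator identifies a prescribed user below this level. This last statement needs no conjecture.

\section{Model and matching algorithm}

\subsection{Basic assumptions}

The groundtruth is a graph $G$ on a set $V$ of $n$ users. Fix constants $s_1\in(0,1]$ and $s_2,q\in(0,1)$. Graphs $G_1$ and $G_2$ are obtained by retaining each edge of $G$ with probability $s_1$ and $s_2$, respectively. Let $\pi$ be a uniform bijection from $V$ to a set of $n$ pseudonyms, and let $R$ be an Erd\H{o}s--R\'enyi graph of density $q$ on the pseudonyms. All these choices are independent. The published graph is
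\[
Y=\pi(G_2)\cup R .
\]
Given $G$, $G_1$ and $\pi$, the entries of $Y$ are independent. An edge of $G$ appears with probability $p=q+(1-q)s_2$, and any other pair with probability $q$. Randomized response with parameter $\varepsilon$ is the case $q=1/(1+e^\varepsilon)$, $s_2=1-e^{-\varepsilon}$. We put
\[
I=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.
\]

Our lower bound applies to the following class of graphs, where $d_v$ denotes the degree of $v$.

\begin{definition}
Let $0<\delta<1/2$. A graph on $n$ vertices is \emph{$\delta$-sparse} if its maximum degree is at most $n^{1/2-\delta}$ and $\sum_v d_v^{1+\delta}\le n/\delta$.
\end{definition}

For scale-free networks we use the Chung--Lu model \cite{CL} as parametrized in \cite{CGL}. Fix $2<\beta<3$ and $\bar w>0$, and put $w_0=\bar w(\beta-2)/(\beta-1)$. User $i\in\{1,\dots,n\}$ has weight
\[
w_i=w_0\Big(\frac n{i+i_0}\Big)^{1/(\beta-1)},
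\]
and edges are present independently with probabilities $p_{ij}=\min\{1,w_iw_j/(n\bar w)\}$. The model is \emph{uncapped} if $i_0=0$. It is \emph{capped} if $i_0=n(w_0/n^\gamma)^{\beta-1}$ for a fixed $0<\gamma<1/2$, so that $w_1\sim n^\gamma$. The critical weight will be
\begin{equation}\label{eq:wstar}
w^*=\Big(\frac{\log n}{s_1Iw_0^{\beta-2}}\Big)^{1/(3-\beta)} .
\end{equation}

\subsection{Problem definition}

The attacker receives $G_1$, $Y$, a seed set $A\subseteq V$ and the restriction $\pi|_A$. It outputs a guess $\hat\pi(u)$ for each user, and it \emph{identifies} $u$ if $\hat\pi(u)=\pi(u)$. An attacker is \emph{efficient} if it is a family of circuits of size polynomial in $n$. In the Chung--Lu model the weights are known to the attacker, and $A$ is chosen independently of the edges.

We write $\langle A\rangle_r$ for the final set of bootstrap percolation on $G$. It is obtained from $A$ by repeatedly adding a vertex that has at least $r$ neighbors in the current set. For $B\subseteq V$, $\partial B$ is the set of edges between $B$ and $V\setminus B$.

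\subsection{Overview of the algorithms}\label{sec:alg}

Both of our attacks use one test. To match a user $u$, take a set $T$ of already matched neighbors of $u$ in $G_1$, called its \emph{witnesses}. Give each pseudonym one mark for each of its $Y$-neighbors in $\hat\pi(T)$, and assign to $u$ the pseudonym with the most marks. Put $C_0=32/(p-q)^2$.

The \emph{percolation attack} is a version of PGM \cite{YG} with an integer parameter $\ell$. It starts from the seeds. As long as some unmatched user has $\ell$ matched neighbors in $G_1$, it tests the first such user with its first $\ell$ such neighbors.

The \emph{cascade} follows the slicing of \cite{CGL}, with thinner slices. Its parameters are a top weight $\hat w$, small constants $\xi,\eta>0$, and $\ell=\lceil C_0\log n\rceil$.
\begin{enumerate}
\item A start-up phase matches the slice $\Pc_1=\{i:\hat w/2<w_i\le\hat w\}$.
\item Users heavier than $\hat w$ are tested with witnesses from $\Pc_1$.
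\item The weights from $\hat w/2$ down to $(1+\xi)w^*$ are cut into slices $\Pc_2,\Pc_3,\dots$ of ratio $1+\eta$. These are processed in order, each with witnesses from the earlier slices.
\end{enumerate}
A user takes as witnesses its first $\ell$ neighbors in $G_1$ from the prescribed set, or all of them if there are fewer. Seeds keep their known pseudonyms. Both attacks run in polynomial time, and in both the witness sets do not depend on $Y$.

\section{Notation and preliminary results}

Logarithms are natural, $n$ is sufficiently large, and w.h.p.\ means with probability $1-o(1)$. Implicit constants may depend on all fixed parameters. For a fixed graph $H$ on $V$, we write $\PP_H$ for the law of $(\pi,\,\pi(H)\cup R)$.

We first state the hardness assumption. An instance of \emph{partite planted clique} has $k$ parts of $m$ vertices each. Under the null law, vertices in different parts are adjacent independently with probability $p_0$. Under the planted law, one uniform vertex is also chosen from each part, and the chosen vertices are joined into a clique.

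\begin{conjecture}\label{conj}
For every fixed $p_0\in(0,1)$ and every $k=o(m)$, circuits of size polynomial in $m$ distinguish the two laws with advantage $o(1)$.
\end{conjecture}

The condition $k=o(m)$ is the usual square-root bound, since the instance has $km$ vertices. The conjecture is due to Brennan and Bresler \cite{BB}, who state it for $p_0=1/2$ and uniform algorithms. We use it for a small constant density, as \cite{HWX} does for ordinary planted clique. We use circuits because our graph sequences are arbitrary. Our instances have $k=m/(\log m)^{\Theta(1)}$, so the weaker version with $k\le m^{1-\epsilon}$ would not suffice for our proof.

We also use the asymmetric local lemma \cite{MR}. Suppose that each of finitely many events has probability at most $1/8$, and is mutually independent of all the others except for a family of total probability at most $1/4$. Then with positive probability none of the events occurs.

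The first proposition analyzes the test. We say that $u$ \emph{wins} against a set $X\subseteq V\setminus\{u\}$ if $\pi(u)$ has more $Y$-neighbors in $\pi(T)$ than $\pi(x)$ has, for every $x\in X$.

\begin{proposition}\label{pr:test}
Condition on $G$, $G_1$ and $\pi$, and let $T$ be a set of neighbors of $u$ in $G_1$.
\begin{enumerate}
\item[(a)] Suppose that $|T|\ge C_0\log n$ and each $x\in X$ has at most $|T|/2$ neighbors in $T$ in $G$. Then $u$ wins with probability at least $1-n^{-3}$.
\item[(b)] For each $\eta>0$ there is $\eta'\in(0,1/2)$ with the following property. If $|T|\ge(1+\eta)\log n/I$ and each $x\in X$ has at most $\eta'|T|$ neighbors in $T$ in $G$, then $u$ wins with probability $1-n^{-\Omega(1)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The count of $u$ is $\Bin(|T|,p)$. In case (a), every other count is a sum of independent indicators with mean at most $(p+q)|T|/2$. By Hoeffding's inequality, each count is on the wrong side of $(3p+q)|T|/4$ with probability at most $e^{-(p-q)^2|T|/8}\le n^{-4}$.

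In case (b), the count of $u$ exceeds $(p-\eta')|T|$ with probability at least $1-e^{-2\eta'^2|T|}$. Every other count is dominated by $\eta'|T|+\Bin(|T|,q)$. By the Chernoff bound, it reaches $(p-\eta')|T|$ with probability at most $e^{-I'|T|}$, where $I'$ is the divergence of Bernoulli$(p-2\eta')$ from Bernoulli$(q)$. For small $\eta'$ this is at most $n^{-1-\eta/2}$. A union bound completes both cases.
\end{proof}

The next construction is our main tool for handling seeds. It resamples the pseudonyms in a way that respects all the edges to a set of revealed users.

Let $(\pi,Y)\sim\PP_H$ and fix a \emph{pinned} set $W\subseteq V$. Let $Y^W$ consist of the entries of $Y$ with an endpoint in $\pi(W)$. For $v\notin W$, let $T_v$ be the set of $H$-neighbors of $v$ in $W$. Let $S_v$ be the set of pseudonyms outside $\pi(W)$ that are adjacent in $Y$ to all of $\pi(T_v)$.

Take disjoint sets $U,J\subseteq V\setminus W$, where the vertices of $J$ are isolated in $H$. A \emph{sweep of $U$ through $J$} starts from $\pi$ and visits the vertices of $U$ in a fixed order. At $v$, it chooses uniformly a vertex of $J\cup\{v\}$ whose current pseudonym lies in $S_v$, and exchanges the pseudonyms of that vertex and $v$. The sweep is \emph{regular} if, for every $v$, the step at $v$ has at least $q^{|T_v|}|J|/2$ choices.

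\begin{proposition}\label{pr:sweep}
Suppose that $q^{-|T_v|}\le\theta$ for all $v\in U$, and let $\sigma$ be the bijection produced by the sweep.
\begin{enumerate}
\item[(a)] Given $\pi|_W$ and $Y^W$, the bijection $\pi$ is uniform subject to $\pi(v)\in S_v$ for all $v\notin W$. Moreover, $(\sigma,Y^W)$ has the same law as $(\pi,Y^W)$.
\item[(b)] The sweep is regular with probability at least $1-ne^{-|J|/(8\theta)}$.
\item[(c)] Given $(\pi,Y^W)$, for every $U'\subseteq U$ and all pseudonyms $(x_v)_{v\in U'}$,
\[
\PP\big(\text{regular, and }\sigma(v)=x_v\ \forall v\in U'\big)\le\prod_{v\in U'}f_v(x_v),
\qquad f_v(x)=\frac{2q^{-|T_v|}}{|J|}\ind\{x\in S_v\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The number of edges of $H$ meeting $W$ does not depend on $\pi$. Hence $Y^W$ has the same likelihood under all extensions of $\pi|_W$ that send these edges to edges of $Y$, and likelihood zero under the others. This gives uniformity.

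The step at $v$ respects the constraints, because vertices of $J$ have none. It leaves unchanged the set of pseudonyms held by $J\cup\{v\}$, so the reverse exchange has the same probability. Each step is therefore symmetric and preserves the uniform law. This proves (a).

It follows that, before each step, the number of vertices of $J$ with a pseudonym in $S_v$ is $\Bin(|J|,q^{|T_v|})$. The Chernoff bound gives (b). Finally, the pseudonym of $v$ never changes after its own step. If that step has enough choices, it assigns $x$ with conditional probability at most $f_v(x)$. The chain rule gives (c).
\end{proof}

\section{Percolation and efficient attacks on arbitrary graphs}\label{sec:general}

In this section $G$ and $A$ are arbitrary deterministic sequences indexed by $n$. We begin with what the percolation attack achieves. Some condition on common neighbors is needed, since two users with the same neighbors in $G$ cannot be told apart.

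\begin{theorem}\label{th:easy}
For every $b>0$ there is a constant $C$ with the following property. Suppose that any two vertices of $G$ have at most $b\log n$ common neighbors. Then w.h.p.\ the percolation attack with $\ell=\lceil\max\{C_0,2b\}\log n\rceil$ makes no error and identifies all of $\langle A\rangle_{C\log n}$.
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:test}(a), w.h.p.\ every tested user wins against all other users. By induction, no error is made. Now fix an order in which percolation on $G$ builds $\langle A\rangle_{C\log n}$. Each added vertex has at least $C\log n$ earlier neighbors. For large $C$, at least $\ell$ of these edges survive in $G_1$ with probability at least $1-n^{-2}$. So w.h.p.\ the attack reaches every such vertex.
\end{proof}

Our main result is a converse.

\begin{theorem}\label{th:hard}
Assume Conjecture~\ref{conj}. Fix $0<\delta<1/2$ and put $c=\delta^2/(64\log(1/q))$. Let $G$ be $\delta$-sparse, and suppose that $B=\langle A\rangle_{c\log n}$ satisfies $|B|\le n/2$ and $|\partial B|\le n^{1-\delta}$. Then every efficient attacker satisfies
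\[
\max_{u\notin B}\PP\big(\hat\pi(u)=\pi(u)\big)\to0 .
\]
This remains true if the attacker is also given $G$, $G_2$ and $\pi|_B$.
\end{theorem}

The proof has three steps. First we delete the edges between low-degree users, which leaves only $o(n)$ edges outside $B$. Next we divide the users outside $B$ into $o(\sqrt n)$ classes with boundedly many edges between any two. Finally we prepare about $\sqrt n$ placements of each class, all consistent with the seeds, and let a hidden clique select one placement per class.

Suppose that an efficient attacker identifies some $u\notin B$ with probability at least $\alpha>0$ for infinitely many $n$. We consider only these $n$, and put
\[
D=c\log n,\qquad \theta=q^{-D}=n^{\delta^2/64},\qquad \Delta=n^{1/2-\delta}.
\]
The average degree of $G$ is at most $1/\delta$. So at least $n/4-1$ vertices outside $B\cup\{u\}$ have degree at most $4/\delta$, and they contain an independent set of size $\Omega(n)$. Its members are isolated in $G_2$ independently, each with probability at least $(1-s_2)^{4/\delta}$. Hence w.h.p.\ $G_2$ has a set $J_0$ of at least $\kappa n$ isolated vertices outside $B\cup\{u\}$, for a constant $\kappa>0$.

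By averaging, we can fix $G_1$ and a realization $H$ of $G_2$ with this property, so that the attacker succeeds with probability at least $\alpha/2$ under $\PP_H$. Its input is now $(Y,\pi|_B)$. From here on, degrees refer to $H$. The graph $H$ is $\delta$-sparse, and every vertex outside $B$ has at most $D$ neighbors in $B$.

\subsection{Removing the edges between low-degree users}

Let $W=B\cup\{u\}\cup\{v:d_v>D\}$. Let $F$ be the set of edges of $H$ with both endpoints outside $W$, and put $H'=H\setminus F$.

\begin{proposition}\label{pr:light}
There is a constant $K$ such that every event $\mathcal E$ determined by $(\pi|_W,Y)$ satisfies
\[
\PP_H(\mathcal E)\le K\sqrt{\PP_{H'}(\mathcal E)}+o(1).
\]
\end{proposition}

\begin{proof}
The pair $(\pi,Y^W)$ has the same law under $\PP_H$ and $\PP_{H'}$. Let $Y^\circ$ be the rest of $Y$. Under $\PP_{H'}$ it is independent noise of density $q$.

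Pin $W$, and let $\sigma$ be a sweep of the endpoints of $F$ through $J_0$. By Proposition~\ref{pr:sweep}(a), adding $\sigma(F)$ to the noise $Y^\circ$ produces the $\PP_H$-law of $(\pi|_W,Y)$.

Let $\mathcal G$ be the event that
\[
|S_v\cap S_{v'}|\le 3nq^{|T_v\cup T_{v'}|}
\]
for all endpoints $v,v'$ of edges of $F$, including $v=v'$. At most $2D\Delta\le n\theta^{-2}$ users have a neighbor in $T_v\cup T_{v'}$. The pseudonym of any other user outside $W$ lies in $S_v\cap S_{v'}$ independently, with probability $q^{|T_v\cup T_{v'}|}\ge\theta^{-2}$. So $\mathcal G$ holds w.h.p.

Averaging over the sweep only, define
\[
L=\EE_\sigma\Big[\ind\{\sigma\text{ regular}\}\prod_{e\in F}\frac{Y^\circ_{\sigma(e)}}q\Big].
\]
Proposition~\ref{pr:sweep}(b) gives $\PP_H(\mathcal E)\le\EE_{H'}[L\ind_{\mathcal G}\ind_{\mathcal E}]+o(1)$. By the Cauchy--Schwarz inequality, it suffices to bound the second moment of $L$ by a constant, conditionally on any $(\pi,Y^W)$ in $\mathcal G$.

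For two independent sweeps $\sigma,\sigma'$, this moment equals
\[
\EE\big[\ind\{\text{both regular}\}\,q^{-|\sigma(F)\cap\sigma'(F)|}\big]
=\sum_{F'\subseteq F}(q^{-1}-1)^{|F'|}\,\PP\big(\text{both regular},\ \sigma(F')\subseteq\sigma'(F)\big).
\]
If $\sigma(F')\subseteq\sigma'(F)$, then $\sigma'^{-1}\sigma$ restricts to an injective edge-preserving map $\varphi$ from $F'$ into $F$. By Proposition~\ref{pr:sweep}(c), a given $\varphi$ arises with probability at most $\prod_{v\in V(F')}\mu(v,\varphi(v))$, where
\[
\mu(v,v')=\sum_xf_v(x)f_{v'}(x)\le\frac{K_0}n\,q^{-|T_v\cap T_{v'}|}\le\frac{K_0\theta}n,\qquad K_0=\frac{12}{\kappa^2}.
\]
These weights factor over the connected components of $F'$. The second moment is therefore at most $e^\Sigma$, where
\[
\Sigma=\sum_{\substack{F'\neq\emptyset\\ \text{connected}}}\ \sum_\varphi(q^{-1}-1)^{|F'|}\prod_{v\in V(F')}\mu(v,\varphi(v)).
\]

The graph $F$ has maximum degree at most $D$, so it has at most $n(eD)^j$ connected vertex sets of size $j$. On one such set, the factors $(q^{-1}-1)^{|F'|}$ sum to at most $q^{-jD/2}\le\theta^j$. Each connected $F'$ on it has at most $nD^j$ maps $\varphi$. Since $\theta\le n^{1/256}$, the terms with $j\ge3$ contribute at most
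\[
\sum_{j\ge3}n^2\Big(\frac{eK_0D^2\theta^2}n\Big)^j=o(1).
\]

For $j=2$ there are at most $2|F|^2$ pairs $(F',\varphi)$. At most $2|F|D^2\Delta$ of them have $T_v\cap T_{\varphi(v)}\ne\emptyset$ for an endpoint $v$. To see this, choose in turn the edge, the endpoint $v$, the common neighbor, $\varphi(v)$, and the image of the other endpoint. Since $|F|\le n/\delta$, these terms contribute at most
\[
\frac{K_0^2}{qn^2}\big(2|F|^2+2|F|D^2\Delta\theta^2\big)=O(1).\qedhere
\]
\end{proof}

The success of the attacker is an event of this kind. So the attacker identifies $u$ under $\PP_{H'}$ with probability at least some constant $\alpha'>0$.

\subsection{Grouping the users}

Let $\Gamma$ be the subgraph of $H'$ induced by $V\setminus(B\cup J_0)$. Let $\Lambda$ be the set of its vertices that have a neighbor in $B$, so that $|\Lambda|\le n^{1-\delta}$. Put $t=\lceil200/\delta^2\rceil$ and $\chi=(\log n)^{-\delta/3}$. We need a relaxed form of harmonious coloring \cite{HK}.

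\begin{proposition}\label{pr:color}
The vertices of $\Gamma$ can be partitioned into $k=\Theta(\chi^{1/4}\sqrt n)$ independent sets, some possibly empty, with at most $t^2$ edges between any two. Only $O(n^{1/2-\delta^2/16})$ of these classes meet $\Lambda$.
\end{proposition}

\begin{proof}
Put $\lambda(v)=\max\{d_v,n^{\delta/2}\}$ for $v\in\Lambda$, and $\lambda(v)=\max\{d_v,1\}$ otherwise. We claim that
\begin{equation}\label{eq:mass}
\sum_v\deg_\Gamma(v)\lambda(v)^{\delta/2}\le\chi n .
\end{equation}
Every edge of $\Gamma$ meets $u$ or a vertex of degree above $D$. Charging each edge to its endpoint of larger degree gives
\[
\sum_v\deg_\Gamma(v)d_v^{\delta/2}\le2\sum_{v:\,d_v>D}d_v^{1+\delta/2}+2D^{1+\delta/2}=O(nD^{-\delta/2}).
\]
By H\"older's inequality, the extra contribution of $\Lambda$ is at most
\[
n^{\delta^2/4}|\Lambda|^{\delta/(1+\delta)}(n/\delta)^{1/(1+\delta)}=O\big(n^{1+\delta^2/4-\delta^2/(1+\delta)}\big).
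\]
Both bounds are $o(\chi n)$, which proves \eqref{eq:mass}.

For $0\le j\le\frac12\log_2n$, let $V_j=\{v:2^j\le\lambda(v)<2^{j+1}\}$. Give $V_j$ its own palette of
\[
k_j=\big\lceil\chi^{1/4}\sqrt n\,2^{-\delta j/8}\big\rceil
\]
colors. The total number of colors is $\Theta(\chi^{1/4}\sqrt n)$. Levels that meet $\Lambda$ have $2^{j+1}>n^{\delta/2}$, so together they use $O(n^{1/2-\delta^2/16})$ colors.

Let $e_{jl}$ be the number of ordered adjacent pairs in $V_j\times V_l$. By \eqref{eq:mass}, $e_{jl}\le\chi n2^{-\delta\max\{j,l\}/2}$. Therefore
\begin{equation}\label{eq:pal}
\frac{e_{jl}}{k_jk_l}\le\chi^{1/2}2^{-\delta j/4},\qquad\frac\Delta{k_j}\le n^{-\delta/2}.
\end{equation}

Color each vertex independently and uniformly from its palette. There are three kinds of bad events. For each kind, we use \eqref{eq:pal} to bound the total probability of those involving a given $v\in V_j$.
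\begin{enumerate}
\item An edge is monochromatic. The total is at most $\Delta/k_j=o(1)$.
\item Some $t+1$ vertices with a common neighbor have the same color. The total is at most $\Delta^{t+1}k_j^{-t}\le\Delta n^{-\delta t/2}=o(1)$.
\item For some $t+1$ disjoint oriented edges, all tails have one color and all heads have one color. Reversing the edges if necessary, we may take $v$ to be a tail. The total is at most
\[
\deg_\Gamma(v)\max_l\Big(\frac{e_{jl}}{k_jk_l}\Big)^t\le2^{j+1}\chi^{t/2}2^{-\delta jt/4}=o(1).
\]
\end{enumerate}
These bounds are uniform in $v$, and each event involves at most $2t+2$ vertices. By the local lemma, some coloring avoids all bad events. Its classes are independent sets. The bipartite graph between two classes has maximum degree at most $t$ and no matching of size $t+1$. By K\"onig's theorem it has at most $t^2$ edges.
\end{proof}

\subsection{Embedding the planted clique}

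Let $U_1,\dots,U_k$ be these classes, and let $i(u)$ be the index of the class containing $u$. Put
\[
m=\lfloor\sqrt n\rfloor,\qquad\rho=q/t^4,\qquad p_0=\rho^{t^2}.
\]
Note that $k=o(m)$ and that $p_0$ is a constant.

\begin{proposition}\label{pr:embed}
Under the planted law with parameters $k,m,p_0$, a randomized polynomial-size circuit finds the clique vertex in part $i(u)$ with probability at least $\alpha'/(2t)$.
\end{proposition}

\begin{proof}
Give each class a private set $J_i\subseteq J_0$. Its size is $\lceil n^{1/2+\delta^2/32}\rceil$ if $U_i$ meets $\Lambda$, and $m$ otherwise. By Proposition~\ref{pr:color}, this uses only $o(n)$ vertices of $J_0$.

\emph{Candidate placements.} The circuit samples $(\pi,Y^B)$ from $\PP_{H'}$ and pins $B$. For each $i$ and each $a\in\{1,\dots,m\}$, it builds a bijection $\sigma_{i,a}$ from $U_i\cup J_i$ onto $\pi(U_i\cup J_i)$.
\begin{itemize}
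\item If $U_i$ avoids $\Lambda$, then $\sigma_{i,a}$ is $\pi$ composed with the $a$-th power of a fixed cycle through all of $U_i\cup J_i$.
\item Otherwise, $\sigma_{i,a}$ is the result of a sweep of $U_i$ through $J_i$. All sweeps start from $\pi$ and use independent randomness.
\end{itemize}

For $\mathbf a=(a_1,\dots,a_k)$, let $\pi_{\mathbf a}$ equal $\sigma_{i,a_i}$ on $U_i\cup J_i$ and $\pi$ elsewhere. Each operation preserves the conditional uniform law in Proposition~\ref{pr:sweep}(a). For a cycle, this is because the vertices it moves are unconstrained. Operations on different classes read and change disjoint parts of $\pi$, so they may be applied one after another. Hence, for every fixed $\mathbf a$,
\begin{equation}\label{eq:law}
(\pi_{\mathbf a},Y^B)\ \text{has the same law as}\ (\pi,Y^B).
\end{equation}

We claim that w.h.p.
\begin{equation}\label{eq:mult}
\#\{a:\sigma_{i,a}(v)=x\}\le t\qquad\text{for all }i,\text{ all }v\in U_i\text{ and all }x.
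\end{equation}
For cycles, the count is at most one. All sweeps are regular w.h.p., by Proposition~\ref{pr:sweep}(b). Given $(\pi,Y^B)$, each sweep is regular and sends $v$ to $x$ with probability at most $2\theta/|J_i|$. So this happens for more than $t$ values of $a$ with probability at most
\[
(2m\theta/|J_i|)^{t+1}\le(2n^{-\delta^2/64})^{t+1}\le n^{-3}.
\]
A union bound over $v$ and $x$ proves the claim. If \eqref{eq:mult} fails, the circuit answers arbitrarily.

\emph{Filling in the remaining entries.} Name the vertices of the clique instance $(i,a)$. We split each of its entries into $t^2$ bits by Bernoulli cloning \cite{BBH}. An edge becomes $t^2$ ones. A non-edge becomes $t^2$ independent Bernoulli$(\rho)$ bits, conditioned on not all being one. Let $\mathbf a^*$ be the hidden clique. Since $p_0=\rho^{t^2}$, given $\mathbf a^*$ the bits of clique edges are all one, and all other bits are independent Bernoulli$(\rho)$.

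For $i<j$, number the at most $t^2$ edges of $\Gamma$ between $U_i$ and $U_j$. Suppose that the $r$-th one joins $v\in U_i$ to $v'\in U_j$. For all $a,a'$, send the $r$-th bit of the entry $\{(i,a),(j,a')\}$ to the pair of pseudonyms $\{\sigma_{i,a}(v),\sigma_{j,a'}(v')\}$.

A pair $z$ of pseudonyms determines the two classes from which it can receive bits. By \eqref{eq:mult}, it therefore receives a number $M_z\le t^2\cdot t\cdot t$ of bits. For each pair $z$ outside $\pi(B)$, let $Y_z$ be the logical OR of these bits and of one fresh bit with mean
\[
1-\frac{1-q}{(1-\rho)^{M_z}} .
\]
This is a probability, because $(1-\rho)^{M_z}\ge1-t^4\rho=1-q$.

Condition on $\mathbf a^*$, on $(\pi,Y^B)$ and on the candidates. The pairs that receive a bit from a clique edge are exactly the edges of $\pi_{\mathbf a^*}(\Gamma)$, and they are present in $Y$. No bit is used twice, so all other pairs outside $\pi(B)$ are independent Bernoulli$(q)$. Every edge of $H'$ either meets $B$ or belongs to $\Gamma$. With \eqref{eq:law}, this shows that the law of $(\pi_{\mathbf a^*},Y)$ is within $o(1)$ of $\PP_{H'}$ in total variation.

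The circuit knows $\pi_{\mathbf a^*}|_B=\pi|_B$, so it can run the attacker. With probability at least $\alpha'-o(1)$, the attacker's guess for $u$ is $\pi_{\mathbf a^*}(u)$. The circuit returns a uniform choice among the at most $t$ values of $a$ for which $\sigma_{i(u),a}(u)$ equals the guess. Rounding all sampling probabilities to $n$ binary digits changes the success probability by $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Put $\alpha''=\alpha'/(4t)$. The planted law is invariant under permutations of the parts. We can thus apply Proposition~\ref{pr:embed} once for each part, obtaining one vertex from each. The expected number of clique vertices obtained is at least $2\alpha''k$. So with probability at least $\alpha''$ there are at least $\alpha''k$ of them. Accept if the $k$ vertices span more than $p_0\binom k2+2k^{3/2}\log m$ edges.

There are $(m+1)^k$ sets $S$ with at most one vertex in each part. By Hoeffding's inequality, under the null law w.h.p.\ every such $S$ spans $p_0\binom{|S|}2\pm k^{3/2}\log m$ edges. Hence the test rejects w.h.p.\ under the null law.

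A planted instance is a null instance with a clique added. Apply the same estimate to the chosen set and to its clique vertices. With probability at least $\alpha''-o(1)$, the chosen set spans at least
\[
p_0\binom k2+(1-p_0)\binom{\lceil\alpha''k\rceil}2-2k^{3/2}\log m
\]
edges, and the test accepts. This constant advantage contradicts Conjecture~\ref{conj}.
\end{proof}

\section{Scale-free networks}\label{sec:CL}

We now turn to Chung--Lu graphs and write $w(A)=\sum_{i\in A}w_i$. Comparing sums with integrals gives, for every $w>0$,
\begin{equation}\label{eq:up}
\sum_{j:\,w_j\ge w}\frac{w_j}{n\bar w}\le\min\Big\{1,\Big(\frac{w_0}w\Big)^{\beta-2}\Big\}.
\end{equation}
In particular, user $i$ has expected degree at most $w_i$. For $w_0\le w<w'$, with $w'\le n^\gamma$ in the capped model, the same comparison gives
\begin{equation}\label{eq:slice}
\sum_{j:\,w<w_j\le w'}\frac{w_j}{n\bar w}=\Big(\frac{w_0}w\Big)^{\beta-2}-\Big(\frac{w_0}{w'}\Big)^{\beta-2}+O\Big(\frac{w_1}n\Big).
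\end{equation}
Thus $w^*$ is asymptotically the weight at which a user expects $\log n/I$ heavier neighbors in $G_1$.

\begin{theorem}\label{th:cascade}
There is a constant $C_1$ such that the following holds for every fixed $\xi>0$. Suppose that either
\begin{enumerate}
\item[(a)] the model is capped and $w(A)\ge C_1n^{1-\gamma}\log n$, or
\item[(b)] the model is uncapped and $A=\emptyset$.
\end{enumerate}
Then the cascade identifies each user of weight at least $(1+\xi)w^*$ with probability $1-o(1)$, uniformly over these users. For a constant $K_1$, w.h.p.\ it identifies all users of weight at least $K_1w^*$ simultaneously.
\end{theorem}

\begin{proof}
In both cases $\hat w$ will grow polynomially and satisfy $p_{\max}:=w_1\hat w/(n\bar w)=n^{-\Omega(1)}$. Suppose that $u$ has a set $T$ of at least $\log n/I$ witnesses, all of weight at most $\hat w$. This set depends only on the edges at $u$. So for every fixed $\eta'>0$, some $x\ne u$ has $\eta'|T|$ neighbors in $T$ with probability at most
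\begin{equation}\label{eq:rival}
n\,2^{|T|}p_{\max}^{\eta'|T|}\le n^{-3}.
\end{equation}

\emph{Start-up in case (a).} Take $\hat w=n^\gamma$ and use seeds as witnesses. A non-seed user in $\Pc_1$ expects at least $s_1C_1\log n/(2\bar w)$ seed neighbors in $G_1$. For large $C_1$, w.h.p.\ every such user has $\ell$ of them. By \eqref{eq:rival} and Proposition~\ref{pr:test}(a), w.h.p.\ all of $\Pc_1$ is identified.

\emph{Start-up in case (b).} We first identify the hubs by sorting degrees, as in \cite{BES}. Put $\zeta=1/(\beta-1)-1/2>0$ and $h=\lfloor n^{\zeta/4}\rfloor$. Given $\pi$, the degree of $\pi(i)$ in $Y$ is a sum of independent indicators with mean $qn+(p-q)\sum_jp_{ij}+O(1)$.

The sum $\sum_jp_{ij}$ is non-increasing in $i$. Users $j$ with $w_1w_j\le n\bar w$ carry almost all the weight. Hence for $i\le h$ the sum drops, from $i$ to $i+1$, by at least
\[
(w_i-w_{i+1})/2=\Omega(n^{1/(\beta-1)}/h^2)=\Omega(n^{1/2+\zeta/2}).
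\]
W.h.p.\ all degrees are within $2\sqrt{n\log n}$ of their means. So the $h$ largest degrees in $Y$ belong to $\pi(1),\dots,\pi(h)$, in this order.

Let $Q=\{i:h/2<i\le h\}$, whose weights lie in $[w_h,2w_h]$, and take
\[
\hat w=\frac{n\log^2n}{hw_h}=\frac{\log^2n}{w_0}\Big(\frac nh\Big)^{(\beta-2)/(\beta-1)} .
\]
Then $\hat w=o(w_h)$ and $p_{\max}=O(h^{1/(\beta-1)-1}\log^2n)=n^{-\Omega(1)}$. W.h.p.\ every user in $\Pc_1$ has $\Theta(\log^2n)$ neighbors in $Q$, in both $G$ and $G_1$.

We test these users with witnesses from $Q$. In this phase we admit only pseudonyms with at most $(q+1/\log n)|Q|$ neighbors in $\pi(Q)$. By Hoeffding's inequality, w.h.p.\ all of $\pi(\Pc_1)$ is admitted, and no user $x$ with $w_xw_h\ge n\bar w/\sqrt{\log n}$ is admitted. Any other user is adjacent to each member of $Q$ with probability at most $2/\sqrt{\log n}$. It therefore has $\ell/2$ neighbors among the witnesses of a different user with probability at most $2^\ell(2/\sqrt{\log n})^{\ell/2}\le n^{-3}$. By Proposition~\ref{pr:test}(a), w.h.p.\ all of $\Pc_1$ is identified.

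\emph{The remaining users.} Choose $\eta\in(0,1)$ so that $(1+\eta)^{2-\beta}(1+\xi)^{3-\beta}>1+2\eta$. Call a tested user \emph{clean} if it wins against all other users.

A user heavier than $\hat w$ expects $\Omega(\hat w^{3-\beta})$ neighbors in $G_1$ from $\Pc_1$. For a user $v$ in $\Pc_j$, $j\ge2$, the earlier slices contain all weights in $(\min\{(1+\eta)w_v,\hat w/2\},\hat w]$. By \eqref{eq:slice}, $v$ expects $\Omega(w_v^{3-\beta})$ neighbors in $G_1$ from these slices. Consequently, for large $K_1$, w.h.p.\ every tested user of weight at least $K_1w^*$ has $\ell$ witnesses. By \eqref{eq:rival} and Proposition~\ref{pr:test}(a), all these users are clean w.h.p., and by induction they are all identified.

If $(1+\xi)w^*\le w_v<K_1w^*$, the same expectation is at least
\[
(1-o(1))(1+\eta)^{2-\beta}\Big(\frac{w_v}{w^*}\Big)^{3-\beta}\frac{\log n}I\ge(1+2\eta)\frac{\log n}I .
\]
Also $\ell\ge2\log n/I$, since $I\ge2(p-q)^2$. The Chernoff bound, \eqref{eq:rival} and Proposition~\ref{pr:test}(b) show that $v$ is clean with probability $1-n^{-\Omega(1)}$.

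Suppose that a user $u$ in this range is matched wrongly while all users of weight at least $K_1w^*$ are matched correctly. Following wrongly matched witnesses gives a path in $G_1$ from $u$ to a user $v$ that is not clean. The path stays below weight $K_1w^*$ and moves to an earlier slice at each step, so it has bounded length. The expected number of such paths from $u$, with no condition on their endpoint, is $(\log n)^{O(1)}$.

Given $\pi$, whether $v$ is clean depends only on pairs with an endpoint in a slice earlier than that of $v$. No edge of the path is such a pair, so the two events are independent. A path to a user that is not clean thus exists with probability at most $(\log n)^{O(1)}n^{-\Omega(1)}=o(1)$.
\end{proof}

The seed requirement in case (a) is tight up to its constant.

\begin{theorem}\label{th:seeds}
Assume Conjecture~\ref{conj}. In the capped model there is $c_1>0$ such that, if $w(A)\le c_1n^{1-\gamma}\log n$, every efficient attacker satisfies $\max_{u\notin A}\PP(\hat\pi(u)=\pi(u))\to0$.
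\end{theorem}

\begin{proof}
Fix a small $\delta<\min\{\gamma/2,\,1/2-\gamma,\,(\beta-2)/2\}$. W.h.p.\ all degrees are at most $2n^\gamma$. The sum $\sum_v\min\{d_v,2n^\gamma\}^{1+\delta}$ has mean at most $\sum_v(w_v+1)^{1+\delta}=O(n)$, with a constant that stays bounded as $\delta\to0$. One edge changes the sum by $O(n^{\gamma\delta})$, and the expected number of edges is $O(n)$. By the Efron--Stein inequality, its variance is $O(n^{1+2\gamma\delta})=o(n^2)$. So for small $\delta$, $G$ is $\delta$-sparse w.h.p.

Let $c$ be the constant in Theorem~\ref{th:hard}. Each user expects at most $c_1\log n/\bar w$ seed neighbors. It has at least $c\log n$ of them with probability at most $(ec_1/(c\bar w))^{c\log n}$, which is below $n^{-2}$ for small $c_1$. Hence w.h.p.\ $\langle A\rangle_{c\log n}=A$. Also $|A|=O(w(A))=o(n)$ and $\EE|\partial A|\le w(A)=o(n^{1-\delta})$.

Thus $G$ satisfies the hypotheses of Theorem~\ref{th:hard} w.h.p. Applying that theorem to the worst such graph for each $n$ completes the proof.
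\end{proof}

\subsection{Uniformly distributed and selected seeds}

\begin{corollary}
Assume Conjecture~\ref{conj} and consider the capped model. The number of seeds required for an efficient attacker to identify a prescribed non-seed user of weight at least $(1+\xi)w^*$, with non-vanishing probability, is
\begin{enumerate}
\item[(a)] $\Theta(n^{1-\gamma}\log n)$ if the seeds are chosen uniformly;
\item[(b)] $\Theta(n^{1-2\gamma}\log n)$ if the seeds are the heaviest users.
\end{enumerate}
No choice of seeds made independently of the edges improves the order in (b).
\end{corollary}

\begin{proof}
The weight of $a$ uniform seeds has mean $(1+o(1))a\bar w$ and variance $O(an^\gamma)$. It is therefore concentrated when $a$ is of order $n^{1-\gamma}\log n$. Any $a$ seeds have weight at most $an^\gamma$. The $a$ heaviest users have weight $\Theta(an^\gamma)$ when $a\le i_0$, and $n^{1-2\gamma}\log n=o(i_0)$ because $\beta<3$. Now apply Theorems~\ref{th:cascade} and~\ref{th:seeds}, noting that additional seeds can only help the attacker.
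\end{proof}

\subsection{Attackers with unlimited time}

The last two results are unconditional and are proved in the Appendix. The first shows that the seed threshold is purely computational. The second shows that the cascade stops at the right weight, including the leading constant.

\begin{proposition}\label{pr:brute}
In the capped model with no seeds, the conclusions of Theorem~\ref{th:cascade} hold if the start-up phase is replaced by an exhaustive search.
\end{proposition}

\begin{theorem}\label{th:info}
Fix $\xi,\delta\in(0,1)$. In the capped or uncapped model, suppose that $w(A)\le n^{1-\delta}$. Then every estimator, whatever its running time, identifies a prescribed user $u\notin A$ with $w_u\le(1-\xi)w^*$ with probability $o(1)$.
\end{theorem}

The number of users above $w^*$ is $\Theta(n/(\log n)^{(\beta-1)/(3-\beta)})$. So with seeds of this total weight, randomized response protects all but a vanishing fraction of the users. Those who remain exposed are the best connected ones.

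\section{Conclusions}

We studied de-anonymization when the published graph contains spurious edges at a constant rate. Under the partite planted clique conjecture, bootstrap percolation bounds every efficient attack on a $\delta$-sparse graph, provided that it stops at a set with at most $n/2$ vertices and $n^{1-\delta}$ outgoing edges. For capped Chung--Lu graphs this determines the number of seeds up to a constant factor. Independently of the conjecture, a degree-driven cascade reaches the information-theoretic weight threshold.

The results are asymptotic and we report no experiments. The constants in the two percolation thresholds are far apart. Our lower bound does not cover the boundary case $\gamma=1/2$, final sets with a nearly linear boundary, or noise whose density vanishes with $n$.

\appendices
\section{Proof of Proposition~\ref{pr:brute}}

The search is a variant of the $k$-core estimator \cite{CKMP,RS}. Take $\hat w=n^\gamma$, and let $d=\Theta(n^{\gamma(3-\beta)})$ be the minimum expected degree of the induced graph $G_1[\Pc_1]$. Note that $|\Pc_1|p_{\max}=O(d)$.

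Call an injection from $\Pc_1$ to the pseudonyms \emph{acceptable} if, at every vertex, it sends at least a fraction $(p+q)/2$ of the edges of $G_1[\Pc_1]$ to edges of $Y$. W.h.p.\ all degrees of $G_1[\Pc_1]$ are at least $d/2$, and $\pi|_{\Pc_1}$ is acceptable. We show that w.h.p.\ no other injection is.

Write another injection as $\pi\circ\tau$, where $\tau:\Pc_1\to V$ moves a set $S$ of $j\ge1$ vertices. There are at most $n^{2j}$ such maps $\tau$. Put $\nu=(p-q)/4$.

Suppose that $\tau$ sends more than $\nu jd/4$ edges of $G_1[\Pc_1]$ meeting $S$ to edges of $G$. At most $j/2$ of them satisfy $\tau(e)=e$. The map $e\mapsto\tau(e)$ is injective, so among the others we can select $r=\lceil\nu jd/20\rceil$ edges for which the $2r$ pairs $e,\tau(e)$ are distinct. This has probability at most
\[
\binom{j|\Pc_1|}r p_{\max}^{2r}=O(p_{\max})^r=e^{-\Omega(jd)}.
\]

Otherwise, count each edge of $G_1[\Pc_1]$ once for each endpoint it has in $S$. The total count is at least $jd/2$. Given $G$, $G_1$ and $\pi$, the expected fraction of it that is sent to edges of $Y$ is at most $q+\nu$. Acceptability requires a fraction $q+2\nu$, which has probability $e^{-\Omega(jd)}$ by Hoeffding's inequality.

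Since $\sum_{j\ge1}n^{2j}e^{-\Omega(jd)}=o(1)$, the search identifies $\Pc_1$ w.h.p. The rest of the proof of Theorem~\ref{th:cascade} applies unchanged. \qed

\section{Proof of Theorem~\ref{th:info}}

We find a small set of users below $u$ whose edges can be erased one user at a time. Choose $\eta>0$ with $(1+\eta)^{\beta-2}(1-\xi)^{3-\beta}\le1-2\eta$.

\emph{The set to be erased.} Call a path in $G_1$ \emph{descending} if the weight drops by a factor of at least $1+\eta$ at each step. Let $U$ be the set of endpoints of descending paths from $u$, including $u$ itself. Weights are bounded below, so these paths have length $O(\log\log n)$. Their expected number is therefore at most $(w^*)^{O(\log\log n)}=n^{o(1)}$. The expected number that end at a seed is at most $n^{o(1)}w(A)/n=o(1)$.

Consider the endpoint $v$ of a potential path. By \eqref{eq:up}, its expected number of $G_1$-neighbors of weight above $w_v/(1+\eta)$ is at most
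\[
(1+\eta)^{\beta-2}\Big(\frac{w_v}{w^*}\Big)^{3-\beta}\frac{\log n}I\le(1-2\eta)\frac{\log n}I .
\]
Conditioning on the presence of the path adds at most one such neighbor. The Chernoff bound and a union bound over paths show that w.h.p.:
\begin{itemize}
\item $|U|=n^{o(1)}$ and $U\cap A=\emptyset$;
\item each $v\in U$ has at most $(1-\eta)\log n/I$ neighbors in $G_1$ of weight above $w_v/(1+\eta)$.
\end{itemize}
Condition on a graph $G_1$ with these properties.

\emph{Edges unknown to the attacker.} The edges of $G\setminus G_1$ are now independent, with probabilities at most $p_{ij}$. Delete those that meet $U$. Given $\pi$, this changes the law of $Y$ by a Kullback--Leibler divergence of
\[
O\Big(\sum_{v\in U}\sum_jp_{vj}^2\Big)\le n^{o(1)}\frac{w_1}n=o(1).
\]
By Pinsker's inequality, we may work with the resulting graph $G'$. We reveal $G'$ to the estimator.

Each user $i>n/2$ is isolated in $G$ with probability bounded away from zero. The number of isolated users has variance $O(n)$ by the Efron--Stein inequality. So w.h.p.\ $G'$ has a set $J$ of $\Omega(n)$ isolated users outside $A\cup U$.

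\emph{Erasing one user.} Let $v\in U$ have degree at most $(1-\eta)\log n/I$ in the current graph, and reveal $\pi$ outside $J\cup\{v\}$. Then $\pi(v)$ is uniform on a known set $Z$ of $|J|+1$ pseudonyms. For $z\in Z$, let $L_z$ be the likelihood ratio, Bernoulli$(p)$ against Bernoulli$(q)$, of the entries between $z$ and the pseudonyms of the neighbors of $v$.

Let $\mathbb Q$ be the law of $Y$ when the edges at $v$ are erased. Under $\mathbb Q$ the variables $L_z$ are independent, and the current law of $Y$ has density $|Z|^{-1}\sum_zL_z$ with respect to $\mathbb Q$.

Under the current law, $\log L_{\pi(v)}$ is a sum of $O(\log n)$ independent bounded terms with total mean at most $(1-\eta)\log n$. By Hoeffding's inequality,
\[
\psi:=\PP\big(L_{\pi(v)}>n^{1-\eta/2}\big)=n^{-\Omega(1)}.
\]
The truncated variable $L_z\ind\{L_z\le n^{1-\eta/2}\}$ has $\mathbb Q$-mean $1-\psi$ and $\mathbb Q$-variance at most $n^{1-\eta/2}$. Therefore
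\[
\EE_{\mathbb Q}\Big|\frac1{|Z|}\sum_zL_z-1\Big|\le2\psi+\Big(\frac{n^{1-\eta/2}}{|Z|}\Big)^{1/2}=n^{-\Omega(1)}.
\]
If $v\ne u$, erasing the edges at $v$ thus changes the joint law of $(Y,\pi|_{A\cup\{u\}})$ by $n^{-\Omega(1)}$ in total variation.

\emph{Conclusion.} Erase the users of $U\setminus\{u\}$ in order of increasing weight. When the turn of $v$ comes, its neighbors of weight at most $w_v/(1+\eta)$ belong to $U$ and have already been erased. So $v$ satisfies the degree bound above. The total cost is $|U|n^{-\Omega(1)}=o(1)$.

At the end, $u$ satisfies the same degree bound. With the notation above for $v=u$, any estimator succeeds with probability at most
\[
\psi+\frac1{|Z|}\sum_{z\in Z}\EE_{\mathbb Q}\big[\ind\{\hat\pi(u)=z\}\,L_z\,\ind\{L_z\le n^{1-\eta/2}\}\big]\le\psi+\frac{n^{1-\eta/2}}{|Z|}=o(1).
\]
This proves the theorem. \qed

\end{document}
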